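# Varying coefficient panel data models with fixed effects in mean and variance: minimax rates and a four-period threshold

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C14, C23. **AMS subject classifications:** 62G08, 62G20, 62C20.

**Keywords:** Varying coefficient models; Fixed effects; Incidental variances; Backfitting; Oracle rate; Minimax risk.

## Abstract

We study a varying coefficient panel data model in which each of $N$ individuals has its own unknown intercept and its own unknown error variance, and the number of periods $T$ is fixed. We ask when the coefficient functions can be estimated as accurately as by an oracle who knows all the variances. The setting is sup-norm loss, Hölder coefficients of known smoothness, a regular design, and Gaussian errors whose variances satisfy an overlap condition. We determine the oracle's minimax rate for every variance distribution that makes this rate polynomially small. If $T\ge4$, a reweighted backfitting estimator attains it up to a constant, without knowing the variances or their distribution. Its risk bound also holds for exchangeable errors with no moments. If $T\le3$, no estimator matches the oracle uniformly. When the mean precision is $\alpha$, the oracle's worst-case effective sample size is $N\alpha$. Without the variances it is of exact order $N\alpha/\log(1/\alpha)$ for $T=3$ and $N\alpha^{4/3}$ for $T=2$, provided these grow polynomially. For spherical Gaussian errors, the same threshold governs a model selection inequality that allows arbitrary designs and arbitrary variances.

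## 1. Introduction

The subject of this paper is efficient estimation of varying coefficient panel data models when individuals differ in the scale of their errors as well as in their level. Differences in level are removed by a transformation. Sun et al. [16] subtract a smoothed time average. Rodriguez-Poo and Soberón [14] subtract the ordinary average, localize on the whole path of the smoothing variable, and then backfit in order to imitate an oracle. Related procedures are found in [10,15,18].

The theory in [14] assumes a common error variance, and its authors remark that heteroskedasticity of unknown form could be handled by transforming the estimator. This is a familiar step when the variance is a function of covariates [3,13,19]. An individual variance is different. It is a second fixed effect, it cannot be differenced away, and with $T$ fixed it cannot be estimated consistently. Yet much may be gained from it. An estimator that weights individuals equally pays for the arithmetic mean of the variances, whereas an oracle who knows them pays for something close to their harmonic mean. The two can differ by a power of $N$.

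We determine how much of this gain is available. The first three results below concern sup-norm risk over a Hölder ball, under the conditions of Section 3.

1. For Gaussian errors, the oracle's minimax rate solves one explicit equation in the variance distribution, whenever that solution is polynomially small (Theorem 3.2).
2. If $T\ge4$, a single estimator attains this rate for all such distributions, with no logarithmic loss (Theorem 3.1). It needs $O(N\log N)$ operations. It tolerates individual-specific serial correlation of Gaussian errors, or exchangeable errors of any distribution.
3. If $T\le3$, this is impossible. We find the exact worst-case loss, which is logarithmic for $T=3$ and polynomial for $T=2$. The same estimator attains it (Theorem 3.3).
4. For spherical Gaussian errors, the known-variance model selection inequality in Hellinger distance can be achieved without the variances, for all designs and all finite families of candidates, if and only if $T\ge4$ (Theorem 3.4).

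The closest earlier work is parametric. Bartlett [2] and Neyman and Scott [12] estimated a common mean from groups with unknown variances. Our score is a regularized version of theirs, and the factor "dimension minus two" already appears in their weights. Regression with weights estimated from replicates was studied in [4,9].

Arbitrary variance profiles have been studied more recently for a common mean [5,6,8,11]. Our exponent $4/3$ corresponds to the scalar lower bound of Liang and Yuan [11], which Compton and Valiant [6] matched up to logarithms. The latter also showed that, from dimension two on, known-variance rates for a mean are attainable up to logarithms.

Here the parameter is infinite-dimensional and there are no replicates. The residuals that reveal an individual's variance contain the estimation error at all the other points that the individual visits. Our upper and lower bounds also match up to constants, which is what separates three periods from four. To our knowledge these results are new. Two devices are borrowed: reweighting with a decreasing regularization, as in [7], and the ρ-estimation scheme of Baraud and Birgé [1].

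Section 2 presents the model and the estimator. Section 3 states the results, and Section 4 works out some examples. All proofs are in the Appendix.

## 2. Statistical model and estimation procedure

Consider
$$
Y_{it}=X_{it}^\top m(Z_{it})+\mu_i+v_{it},\qquad i=1,\dots,N;\ t=1,\dots,T,\tag{2.1}
$$
where $T\ge2$, $X_{it}\in\mathbb R^d$ and $Z_{it}\in[0,1]^q$. Write $W_i=(X_{it},Z_{it})_{t\le T}$, and let $Y_i,v_i\in\mathbb R^T$ collect the responses and errors of individual $i$.

Put $k=T-1$. Let $U$ be a $k\times T$ matrix whose rows are orthonormal and orthogonal to the vector of ones. Its columns satisfy $|U_t|^2=1-1/T$. In these coordinates the within transformation reads
$$
y_i=D_im+e_i,\qquad y_i=UY_i,\quad e_i=Uv_i,\quad D_ig=\sum_{t=1}^TU_tX_{it}^\top g(Z_{it}).\tag{2.2}
$$

Suppose that a current fit has error of order $\delta$. Its residual $r\in\mathbb R^k$ cannot resolve error scales below $\delta$. This suggests the weight and the score
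$$
w_\delta(r)=\frac1{\delta^2+|r|^2},\qquad\psi_\delta(r)=w_\delta(r)\,r.
$$
They satisfy
$$
|\psi_\delta|^2\le w_\delta,\qquad (k-2)w_\delta\le\operatorname{div}\psi_\delta\le kw_\delta.\tag{2.3}
$$
The divergence measures the signal in the estimating equation, and $w_\delta$ bounds its noise. For $k\ge3$ the two are comparable at every residual, whatever the scale of the individual. This is the source of the threshold $T=4$.

We alternate between improving the fit and reducing $\delta$. Let $s>0$ be the smoothness of $m$ and let $h_j=2^{-j}$. Let $\mathcal S_j$ be the space of $\mathbb R^d$-valued functions that are polynomials of degree less than $s$ on each dyadic cube of side $h_j$. Take an $L^2$-orthonormal basis $\{\varphi_{j\lambda}\}$ of $\mathcal S_j$, each element of which is supported in one cube.

Fix constants $\eta>0$, $A,A'\ge1$ and an integer $M$. Start from $f=0$. At each level $j=0,1,2,\dots$ perform the following step $M$ times.

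*Choice of batch and scale.* For $n=1,2,4,\dots$, take the next $n$ unused individuals and form $r_i=y_i-D_if$. For every $\delta\in\{2^lAh_j^s:0\le l\le\log_2N\}$ compute, over this batch,
$$
\hat\beta=\frac1n\sum_i\operatorname{div}\psi_\delta(r_i),\qquad\hat\nu=\frac1n\sum_iw_\delta(r_i).
$$
Accept the first batch for which some $\delta$ satisfies
$$
\hat\beta>0,\qquad n\hat\beta^2/\hat\nu\ge H_j:=A'h_j^{-2s-q}\log N,\tag{2.4}
$$
and keep the smallest such $\delta$.

*Update.* Using the accepted batch, replace $f$ by
$$
f^+=f+\frac{\eta}{n\hat\beta}\sum_\lambda\varphi_{j\lambda}\sum_i(D_i\varphi_{j\lambda})^\top\psi_\delta(r_i).\tag{2.5}
$$

The procedure ends when a batch cannot be filled. The estimator $\hat m$ is the fit at the end of the last completed level, or zero if there is none. It is projected pointwise on the ball of radius $L$, the bound on $|m|$ in Assumption 3.5.

Step (2.5) is a backfitting step. It smooths weighted within residuals over the $q$-dimensional index only, holding the other periods at the current fit. The stopping rule selects the final bandwidth. Each individual is used once, so the cost is $O(N\log N)$ operations.

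## 3. Asymptotic properties

Throughout, $N\ge3$ and $\kappa\ge1$ is fixed. The distributions may change with $N$. Constants $c,C$, including those implicit in $\asymp$, depend only on $(d,q,T,s,L,\kappa)$ and on the exponent $a$ where it appears.

### 3.1. The reweighted backfitting estimator

Let $\mathcal N$ be the space of constant functions $g$ with $D_ig=0$ almost surely. It is nontrivial when $X_{it}$ contains an intercept.

**Assumption 3.1.** The pairs $(W_i,v_i)$, together with the latent variables in Assumption 3.3, are i.i.d. over $i$. The $\mu_i$ are unrestricted.

**Assumption 3.2.**

(i) $|X_{it}|\le\kappa$, and each pair $(Z_{it},Z_{it'})$, $t\ne t'$, has a density bounded by $\kappa$.

(ii) With $f_{Z_t}$ the density of $Z_{it}$, $\sum_tf_{Z_t}(z)E[X_{it}X_{it}^\top\mid Z_{it}=z]\succeq\kappa^{-1}I$ for almost every $z$.

(iii) $E|D_ig|^2\ge\kappa^{-1}\|g\|_2^2$ for every $g\in L^2$ orthogonal to $\mathcal N$.

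**Assumption 3.3.** One of the following holds.

(G) Given $W_i$ and unobserved $\sigma_i\ge0$ and $\Omega_i$, we have $v_i\sim N(0,\sigma_i^2\Omega_i)$, where $\kappa^{-1}I\preceq\Omega_i\preceq\kappa I$.

(E) $T\ge4$, and $v_{i1},\dots,v_{iT}$ are exchangeable given $W_i$. In this case we put $\sigma_i=|e_i|$.

The distribution of the scales enters through the *precision function*
$$
\Lambda(\delta)=E\frac{\delta^2}{\delta^2+\sigma_i^2},\qquad\delta>0.
$$

**Assumption 3.4 (overlap).** For every $\delta>0$, almost surely,
$$
\kappa^{-1}\Lambda(\delta)\le E\Big[\frac{\delta^2}{\delta^2+\sigma_i^2}\,\Big|\,W_i\Big]\le\kappa\Lambda(\delta).
$$

**Assumption 3.5.** $m$ belongs to the set $\Theta$ of functions orthogonal to $\mathcal N$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, those of highest order being $(s-\lceil s\rceil+1)$-Hölder with constant $L$.

No smoothness of the design is required, and Assumption 3.2(iii) is the identification condition. Case (G) covers i.i.d., random walk and autoregressive errors, with a different serial correlation for each individual. Case (E) covers conditionally i.i.d. errors with individual-specific distributions, which need not be symmetric or have moments.

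Assumption 3.4 holds, for instance, if $\sigma_i$ is the product of a variable independent of $W_i$ and a measurable function of $W_i$ bounded away from zero and infinity. It does not restrict the marginal distribution of $\sigma_i$, which may have an atom at zero or arbitrarily heavy tails.

For a law $P$ of the covariates and errors, define the risk
$$
\mathcal R(\check m;P)=\sup E\|\check m-m\|_\infty,
$$
where the supremum is over $m\in\Theta$ and over the fixed effects. Let $\epsilon_N$ be the unique solution of
$$
N\Lambda(\epsilon)=\epsilon^{-q/s}\log N.\tag{3.1}
$$
For $0<\alpha\le1$ put
$$
\Phi_T(\alpha)=\begin{cases}\alpha,&T\ge4,\\ \alpha/\log(e/\alpha),&T=3,\\ \alpha^{4/3},&T=2.\end{cases}
$$

**Theorem 3.1.** *The constants $\eta,M,A,A'$ can be chosen, depending only on $(d,q,T,s,L,\kappa)$, so that the following holds under Assumptions 3.1–3.5. If $0<\epsilon\le\tau$ and*
$$
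N(\epsilon/\tau)^2\,\Phi_T(\Lambda(\tau))\ge\epsilon^{-q/s}\log N,\tag{3.2}
$$
*then $\mathcal R(\hat m;P)\le C\epsilon$. In particular, $\mathcal R(\hat m;P)\le C\epsilon_N$ when $T\ge4$.*

The estimator uses none of $\Lambda$, $\epsilon$ and $\tau$.

### 3.2. The oracle

An *oracle estimator* may depend on $P$ and on all the pairs $(\sigma_i,\Omega_i)$, as well as on the data. Let $\mathcal R^{\rm or}(P)$ be the infimum of the risk over oracle estimators.

**Theorem 3.2.** *Let $T\ge2$ and let Assumptions 3.1–3.5 hold, in case (G). Then $\mathcal R^{\rm or}(P)\le C\epsilon_N$. If $\epsilon_N\le N^{-a}$ for some $a>0$, and $N\ge C$, then also $\mathcal R^{\rm or}(P)\ge c\,\epsilon_N$.*

The condition on $\epsilon_N$ is mild. It holds for large $N$ whenever $P(\sigma_i\le1)\ge N^{-b}$ for a fixed $b<1$. Combining the two theorems gives the main positive result.

**Corollary 3.1.** *If $T\ge4$, then for every law $P$ satisfying all the conditions of Theorem 3.2,*
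$$
\mathcal R(\hat m;P)\le C\,\mathcal R^{\rm or}(P).
$$

The comparison is made law by law, with one constant for all variance distributions.

### 3.3. Comparison of the estimators with the oracle in shorter panels

Fix a covariate law satisfying Assumption 3.2. Let $\mathcal P_\alpha$ consist of the laws in which $v_i=\sigma_i\varepsilon_i$ with $\varepsilon_i\sim N(0,I_T)$, the variables $W_i,\sigma_i,\varepsilon_i$ are independent, and the mean precision satisfies
$$
\Lambda(1)=E(1+\sigma_i^2)^{-1}\ge\alpha .
$$

**Theorem 3.3.** *Let $T\ge2$ and $0<\alpha\le1/2$.*

*(i) If $N\Phi_T(\alpha)\ge N^a$ for some $a>0$, and $N\ge C$, then*
$$
\inf_{\check m}\sup_{P\in\mathcal P_\alpha}\mathcal R(\check m;P)\asymp\Big(\frac{\log N}{N\Phi_T(\alpha)}\Big)^{\frac s{2s+q}},\qquad
\sup_{P\in\mathcal P_\alpha}\mathcal R^{\rm or}(P)\asymp\Big(\frac{\log N}{N\alpha}\Big)^{\frac s{2s+q}}.
$$
*The infimum is over estimators based on $(Y_i,W_i)_{i\le N}$, and $\hat m$ attains its order.*

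*(ii) If $N\Phi_T(\alpha)\le1$, the minimax risk on the left is at least $c$.*

The lower bounds are proved for a single law in $\mathcal P_\alpha$, so knowing the distribution of the variances would not help. As $\alpha\to0$ in (i), the ratio of the two risks is unbounded exactly when $T\le3$. Thus four periods are necessary for Corollary 3.1.

### 3.4. Arbitrary designs

The threshold does not depend on Hölder smoothness or on overlap. We now regard the covariates as fixed and arbitrary. The errors $v_i\sim N(0,\sigma_i^2I_T)$ are independent, and the $\sigma_i>0$ are arbitrary numbers. Define
$$
d_\sigma^2(f,g)=\sum_{i=1}^N\min\Big\{1,\frac{|D_i(f-g)|^2}{\sigma_i^2}\Big\}.
$$
Up to absolute constants, this is the sum of the squared Hellinger distances between the laws of the $y_i$ under $f$ and $g$ when the variances are known.

Let $\mathcal F$ be any finite set of functions, with weights $\pi(f)>0$ of sum at most one. With $r_i(f)=y_i-D_if$, put
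$$
\mathbf T(f,f')=\sum_{i=1}^N\frac{|r_i(f)|^{1/2}-|r_i(f')|^{1/2}}{|r_i(f)|^{1/2}+|r_i(f')|^{1/2}},\qquad\Delta(f)=64\log\frac1{\pi(f)}.
$$
Let $\tilde m$ minimize $\Upsilon(f)=\max_{f'\in\mathcal F}\{\mathbf T(f,f')-\Delta(f')\}+\Delta(f)$ over $\mathcal F$.

**Theorem 3.4.** *If $T\ge4$, there is a constant $C_T$, depending only on $T$, with the following property. For every design, every $(\mu_i,\sigma_i)_{i\le N}$, every $m$ and every $x>0$, with probability at least $1-e^{-x}$,*
$$
d_\sigma^2(\tilde m,m)\le C_T\Big[\min_{f\in\mathcal F}\Big\{d_\sigma^2(f,m)+\log\frac1{\pi(f)}\Big\}+x\Big].\tag{3.3}
$$
*If $T\le3$, no $\mathcal F$-valued procedure based on the data alone satisfies (3.3) with a constant depending only on $T$.*

Inequality (3.3) is the bound that ρ-estimation [1] gives when the variances are known. The new ingredient is that, for $k\ge3$, a ratio of residual lengths can stand in for the likelihood ratio, because $1/|x|$ is superharmonic.

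## 4. Examples

Suppose first that $v_i=\sigma_i\varepsilon_i$ as in Section 3.3. Consider an estimator that is linear in the $y_i$, with coefficients depending only on the covariates. The estimators of [14] with deterministic bandwidths are of this kind. Its mean squared error at a point depends on the law of $\sigma_i$ only through $E\sigma_i^2$, so it gains nothing from precise individuals.

For $T\ge4$ the gain of $\hat m$ can be polynomial even when the variances are bounded and their distribution is fixed. If $P(\sigma_i\le x)\asymp x^\gamma$ near zero, with $0<\gamma<2$, then $\Lambda(\epsilon)\asymp\epsilon^\gamma$ and
$$
\epsilon_N\asymp(\log N/N)^{s/(\gamma s+q)}.
$$
This is faster than the homoskedastic rate $(\log N/N)^{s/(2s+q)}$.

The table gives the minimax rates of Theorem 3.3 for $s=2$ and $q=1$.

| | Oracle, any $T$ | $T\ge4$ | $T=3$ | $T=2$ |
|---|---|---|---|---|
| $\alpha=N^{-1/2}$ | $N^{-1/5}\log^{2/5}N$ | $N^{-1/5}\log^{2/5}N$ | $N^{-1/5}\log^{4/5}N$ | $N^{-2/15}\log^{2/5}N$ |
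| $\alpha=N^{-3/4}$ | $N^{-1/10}\log^{2/5}N$ | $N^{-1/10}\log^{2/5}N$ | $N^{-1/10}\log^{4/5}N$ | no uniform consistency |

Our results concern orders of magnitude. The tuning constants come from the proof and have not been calibrated by simulation. For $T\le3$ we prove optimality over the classes $\mathcal P_\alpha$, not for each variance distribution separately.

## Appendix

We omit the index $i$ when possible. The function $\Lambda$ is nondecreasing, and $\Lambda(b\delta)\le b^2\Lambda(\delta)$ for $b\ge1$. We use Bernstein's inequality, Pinsker's inequality and Fano's inequality (see [17]). The last is used in the following form: a test among $P_1,\dots,P_K$ has average success probability at most
$$
\Big\{K^{-1}\sum_l{\rm KL}(P_l\|Q)+\log2\Big\}\Big/\log K,
$$
for any probability measure $Q$.

Let $\xi\sim N(0,I_k)$. Define $V(\delta)=E\Lambda(\delta/|\xi|)$ in case (G) and $V=\Lambda$ in case (E). Put
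$$
S(\delta)=\frac{\Lambda(\delta)^2}{\delta^2V(\delta)}.
$$
Since $V\ge c\Lambda$, we have $S(\delta)\le C\delta^{-2}$.

**Lemma A.1.** *There is $c_0\in(0,1]$ such that, for every $\delta>0$ and every $u=u(W)$ with $|u|\le c_0\delta$:*

*(a) $E[\psi_\delta(e)\mid W]=0$;*

*(b) $c\,\delta^{-2}\Lambda(\delta)I\preceq E[\nabla\psi_\delta(e+u)\mid W]\preceq C\delta^{-2}\Lambda(\delta)I$;*

*(c) $E[w_\delta(e+u)\mid W]\asymp\delta^{-2}V(\delta)$.*

**Proof.** For $|u|\le\delta$, the ratio $w_\delta(e+u)/w_\delta(e)$ lies in $[1/3,3]$. In case (E), Assumption 3.4 then gives (c). In case (G), $e$ can be represented with $|e|\asymp\sigma|\xi|$ and $\xi$ independent of $(W,\sigma)$. Assumption 3.4 at the scale $\delta/|\xi|$ then gives (c).

Consider (a) and (b) in case (E). The matrix $\nabla\psi_\delta(r)=w_\delta I-2w_\delta^2rr^\top$ is symmetric. By exchangeability, the vector $U^\top E[\psi_\delta(e)\mid W]$ has equal coordinates. They sum to zero, which proves (a).

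Likewise, $U^\top E[\nabla\psi_\delta(e)\mid W]U$ is invariant under simultaneous permutations of rows and columns. It is therefore a combination of the identity and the matrix of ones, so $E[\nabla\psi_\delta(e)\mid W]$ is a multiple of $I_k$. By (2.3) and $k\ge3$, the multiple lies between $\frac13E[w_\delta(e)\mid W]$ and $E[w_\delta(e)\mid W]$. The second derivatives of $\psi_\delta$ are bounded by $Cw_\delta^{3/2}\le Cw_\delta/\delta$. Hence
$$
\|\nabla\psi_\delta(e+u)-\nabla\psi_\delta(e)\|\le Cc_0\,w_\delta(e),
$$
and (b) follows for small $c_0$.

In case (G), (a) holds by symmetry. Condition on $(W,\sigma,\Omega)$, let $\Sigma$ be the covariance of $e$, and put $Q_x=(I+2x\Sigma)^{-1}$. From $\psi_\delta(r)=\int_0^\infty re^{-x(\delta^2+|r|^2)}dx$ and Gaussian integration,
$$
E\nabla\psi_\delta(e+u)=\int_0^\infty e^{-x\delta^2-xu^\top Q_xu}(\det Q_x)^{1/2}\big(Q_x-2xQ_xuu^\top Q_x\big)\,dx.
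$$
The eigenvalues of $(\det Q_x)^{1/2}Q_x$ are of order $(1+x\sigma^2)^{-1-k/2}$. Uniformly in $b\in[1/2,2]$,
$$
\int_0^\infty e^{-bx\delta^2}(1+x\sigma^2)^{-1-k/2}dx\asymp\frac1{\delta^2+\sigma^2}.
$$
Moreover, $0\le u^\top Q_xu\le\delta^2$ and
$$
0\preceq2xQ_xuu^\top Q_x\preceq2x|u|^2Q_x\preceq4c_0^2e^{x\delta^2/2}Q_x.
$$
For small $c_0$, all eigenvalues of $E\nabla\psi_\delta(e+u)$ are thus of order $(\delta^2+\sigma^2)^{-1}$. Averaging given $W$ and using Assumption 3.4 proves (b). ∎

**Lemma A.2.** *For every $\tau>0$ there is an integer $l\ge0$ with $S(2^l\tau)\ge c\,\tau^{-2}\Phi_T(\Lambda(\tau))$.*

**Proof.** In case (E), take $l=0$. In case (G),
$$
V(\tau)\le E\min\{1,\Lambda(\tau)\max(1,|\xi|^{-2})\}.
$$
For $k\ge3$ this is at most $2\Lambda(\tau)$. For $k=2$ it is at most $C\Lambda(\tau)\log(e/\Lambda(\tau))$, because $|\xi|^2$ has a bounded density. Again $l=0$ suffices.

Let $k=1$. Put
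$$
a_l=\Lambda(2^l\tau)\le1,\qquad B=\sum_{l\ge0}2^{-l}a_l,\qquad I=\sup_{l\ge0}\tau^2S(2^l\tau).
$$
Splitting the range of $|\xi|$ dyadically gives $V(2^l\tau)\le C\sum_{l'\ge l}2^{l-l'}a_{l'}\le C2^lB$. Therefore $a_l^2\le C8^lIB$, and
$$
B\le\sum_{l\ge0}\min\{C2^{l/2}\sqrt{IB},\,2^{-l}\}\le C(IB)^{1/3}.
$$
So $B\le CI^{1/2}$ and $a_0^2\le CIB\le CI^{3/2}$. That is, $I\ge c\,a_0^{4/3}$. ∎

**Proof of Theorem 3.1.** Condition (3.2) implies $\epsilon\ge N^{-s/q}$. The loss of $\hat m$ never exceeds $2L$. We may therefore assume that $N$ is large and $\epsilon$ is small. Let $\Pi_j$ be the $L^2$ projection on $\mathcal S_j$, so that $\|m-\Pi_jm\|_\infty\le Ch_j^s$.

*Step 1: concentration.* Call a batch at level $j$ *regular* if the fit $f$ in force when it is drawn satisfies $|D(m-f)|\le c_0Ah_j^s$ almost surely over a new individual. Given the past, a batch is i.i.d. For a regular batch, Lemma A.1 applies with $u=D(m-f)$ at every $\delta$ in the grid.

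Let $\beta$ and $\nu$ be the expectations of $\hat\beta$ and $\hat\nu$ given the past. Then
$$
\beta\asymp\delta^{-2}\Lambda(\delta),\qquad\beta^2/\nu\asymp S(\delta),\qquad\beta\le k\nu.
$$
Write $h=h_j$ and $H=H_j$. Let $\zeta_\lambda$ be the centered batch average of $(D_i\varphi_{j\lambda})^\top\psi_\delta(r_i)$. Its summands are bounded by $Ch^{-q/2}/\delta$. By (2.3) and Lemma A.1(c), their variance is at most $C\nu$. Also $|\operatorname{div}\psi_\delta|\le kw_\delta\le k\delta^{-2}$.

With $x=C_1\log N/(n\delta^2)$, Bernstein's inequality gives
$$
|\hat\beta-\beta|+|\hat\nu-\nu|\le\sqrt{\nu x}+x,\qquad\max_\lambda|\zeta_\lambda|\le\delta\big(\sqrt{\nu x}+h^{-q/2}x\big),\tag{A.1}
$$
each inequality failing with a probability that is an arbitrarily large negative power of $N$ if $C_1$ is large.

There are at most $N$ batches. Acceptance requires $H\le k^2n\hat\nu\le k^2Nh^{-2s}$. So if $A'\ge k^2$, every level visited has at most $2^qN$ cubes. We can thus fix $C_1$ so that (A.1) holds for all regular batches and all $\delta$ in their grids, with probability at least $1-N^{-s/q}$. We work on this event.

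*Step 2: the acceptance rule.* Put $\vartheta=C_1/A'$, which is small when $A'$ is large. Since $\delta\ge h^s$, we have $x\le\vartheta H/n$.

Suppose that (2.4) holds. Then $x\le\vartheta\hat\beta^2/\hat\nu\le\vartheta k\hat\beta\le\vartheta k^2\hat\nu$. By (A.1), $\nu\le2\hat\nu+3x\le3\hat\nu$, and so $\sqrt{\nu x}\le\sqrt{3\vartheta}\,\hat\beta$. Hence
$$
|\hat\beta-\beta|\le\hat\beta/2,\qquad n\beta^2/\nu\ge H/12.\tag{A.2}
$$
In particular $n\beta\ge H/(12k)$. The function $\zeta=\hat\beta^{-1}\sum_\lambda\zeta_\lambda\varphi_{j\lambda}$ then satisfies, for large $A'$,
$$
\|\zeta\|_\infty\le C\Big(\frac{h^{-q}\nu\log N}{n\beta^2}\Big)^{1/2}+C\frac{h^{-q}\log N}{n\beta\delta}\le h^s.\tag{A.3}
$$

Conversely, suppose that $n\beta^2/\nu\ge8H$. Then $\sqrt{\nu x}+x\le(\sqrt\vartheta+k\vartheta)\beta\le\beta/(2k)$. So $\hat\beta\ge\beta/2$ and $\hat\nu\le2\nu$, and (2.4) holds.

*Step 3: contraction.* Consider an accepted regular batch. By Lemma A.1(a),
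$$
E[\psi_\delta(r)\mid W]=B(W)D(m-f),\qquad B(W)=\int_0^1E[\nabla\psi_\delta(e+tD(m-f))\mid W]\,dt.
$$
By Lemma A.1(b) and (A.2), the symmetric matrix $\tilde B=B(W)/\hat\beta$ has eigenvalues in $[c,C]$. Holding $\hat\beta$ fixed, define an operator $\mathcal A$ on $L^2$ by
$$
\langle g',\mathcal Ag\rangle=E[(Dg')^\top\tilde B\,Dg].
$$

Since $\mathcal N\subset\mathcal S_j$ and $D$ vanishes on $\mathcal N$, every update is orthogonal to $\mathcal N$. So $g=f-\Pi_jm$ belongs to $\mathcal S_j\cap\mathcal N^\perp$, and (2.5) becomes
$$
g^+=(I-\eta\Pi_j\mathcal A)g+\eta\Pi_j\mathcal A(m-\Pi_jm)+\eta\zeta.\tag{A.4}
$$

Expand $D$ as a sum over periods. The terms with equal periods give multiplication by
$$
J(z)=\sum_tf_{Z_t}(z)\,E\big[U_t^\top\tilde BU_t\,X_tX_t^\top\mid Z_t=z\big],
$$
whose eigenvalues lie in $[c,C]$ by Assumption 3.2(i)–(ii). The other terms give an integral operator with a bounded kernel, which maps $L^2$ boundedly into $L^\infty$.

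Let $|g|_j$ be the maximum over the cubes of $(h^{-q}\int_{\rm cube}|g|^2)^{1/2}$. On $\mathcal S_j$ we have $\|g\|_2\le|g|_j\le\|g\|_\infty\le C|g|_j$. Fix $\eta$ small. Assumption 3.2(iii), and the bounds on $J$ applied cube by cube, give constants $c_1,C_2$ with
$$
\|(I-\eta\Pi_j\mathcal A)g\|_2\le(1-c_1\eta)\|g\|_2,
$$
$$
|(I-\eta\Pi_j\mathcal A)g|_j\le(1-c_1\eta)|g|_j+C_2\eta\|g\|_2.
$$
The norm $\|g\|_*=|g|_j+(2C_2/c_1)\|g\|_2$ is therefore contracted by the factor $\rho=1-c_1\eta/2$. On $\mathcal S_j$ it is equivalent to the sup norm, uniformly in $j$. By (A.3) and (A.4),
$$
\|g^+\|_*\le\rho\|g\|_*+C_3h_j^s.\tag{A.5}
$$
Neither $\rho$ nor $C_3$ depends on $A$ or $M$.

Put $C_4=2C_3/(1-\rho)$. There is $C_5\ge C_4$ with two properties. Level zero starts with $\|g\|_*\le C_5$. If level $j-1$ ends with $\|g\|_*\le C_4h_{j-1}^s$, then level $j$ starts with $\|g\|_*\le C_5h_j^s$.

Choose $A$ so that $\|g\|_*\le C_5h_j^s$ implies regularity, and $M$ so that $\rho^MC_5\le C_4/2$. By (A.5), the bound $C_5h_j^s$ persists through the level, and after $M$ steps it improves to $C_4h_j^s$. By induction all batches are regular, and every completed level $j$ ends with
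$$
\|f-m\|_\infty\le Ch_j^s.\tag{A.6}
$$

*Step 4: the number of individuals used.* Let $j_*$ be the largest $j$ with $h_j^s\ge C_6\epsilon$, where $C_6\ge1$ is chosen below. For $j\le j_*$, let $\tau_j$ be the smallest number $2^lAh_j^s$, $l\ge0$, that is at least $\tau$. Since $\tau_j\le\max(2\tau,Ah_j^s)$, we have $h_j^s/\tau_j\ge c\,\epsilon/\tau$.

Lemma A.2, the monotonicity of $\Phi_T\circ\Lambda$ and (3.2) give a scale $\delta=2^l\tau_j$ with
$$
S(\delta)\ge c\,h_j^{-2s}(\epsilon/\tau)^2\Phi_T(\Lambda(\tau))\ge c\,h_j^{-2s}\epsilon^{-q/s}\frac{\log N}N.
$$
Because $S(\delta)\le C\delta^{-2}$, this scale is at most $C\sqrt Nh_j^s$. It therefore belongs to the grid when $N$ is large.

By Step 2, any batch of size at least $CH_j/S(\delta)$ is accepted, and this number may be taken to exceed one. Batch sizes double, so a step at level $j$ uses at most $CN\epsilon^{q/s}h_j^{-q}$ individuals. Levels $0,\dots,j_*$ together use at most $CC_6^{-q/s}N$ individuals, which is less than $N$ for large $C_6$.

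Level $j_*$ is thus completed, and (A.6) gives $\|\hat m-m\|_\infty\le C\epsilon$. The exceptional event contributes at most $2LN^{-s/q}\le2L\epsilon$ to the risk. For $T\ge4$, take $\epsilon=\tau=\epsilon_N$ to obtain the last assertion. ∎

**Proof of Theorem 3.2.** *Upper bound.* The oracle appends to each $y_i$ two independent simulated $N(0,\sigma_i^2)$ coordinates, and two zeros to each $U_t$. This gives model (2.2) with Gaussian errors of dimension at least three. The norms $|U_t|$ and $|Dg|$ are unchanged. The preceding proof therefore applies with $\Phi_T(\alpha)$ replaced by $\alpha$.

*Lower bound.* Take $\mu_i=0$, and write $\epsilon=\epsilon_N$ and $\Lambda=\Lambda(\epsilon)$. For a small constant $\theta$, divide $[0,1]^q$ into $K=h^{-q}$ cubes, where $1/h=\lceil1/(\theta\epsilon^{1/s})\rceil$. Then
$$
K\ge N^{aq/s},\qquad N\Lambda/K\le\theta^q\log N.
$$

Let $\chi$ be a smooth $\mathbb R^d$-valued function supported inside the unit cube, with $\int\chi=0$ and $\|\chi\|_\infty=1$. Let $\chi_l$ be its copy on cube $l$, obtained by translating and rescaling the argument. For a small constant $\gamma\le1$, all the functions
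$$
m_\omega=\gamma h^s\sum_l\omega_l\chi_l,\qquad\omega\in\{-1,1\}^K,
$$
belong to $\Theta$. Give $\omega$ the uniform distribution.

Call individual $i$ *precise* if $\sigma_i\le\epsilon$. Say that it *visits* a cube if one of its $Z_{it}$ lies there. By Assumptions 3.2(i) and 3.4, the probability of being precise and visiting cube $l$ is $p_l\le C\Lambda/K$. The probability of being precise and visiting two distinct cubes $l,l'$ is $p_{ll'}\le C\Lambda/K^2$.

Let $\mathcal L$ be the set of cubes visited by no precise individual. For small $\theta$,
$$
P(l\in\mathcal L)=(1-p_l)^N\ge N^{-C\theta^q}\ge K^{-1/4}.
$$
For $l\ne l'$,
$$
P(l,l'\in\mathcal L)\le P(l\in\mathcal L)P(l'\in\mathcal L)(1+4p_{ll'})^N,
$$
and $Np_{ll'}\le C\log N/K\to0$. By Chebyshev's inequality, $|\mathcal L|\ge\frac12E|\mathcal L|\ge K^{1/2}$ with probability tending to one.

Put $I_l=\sum_i\epsilon^2\sigma_i^{-2}1\{\sigma_i>\epsilon,\ i\text{ visits }l\}$. By Assumption 3.4,
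$$
E[I_l\mid l\in\mathcal L]\le\frac{CN\Lambda}{K(1-p_l)}\le C\theta^q\log N.
$$
Apply Markov's inequality to $\sum_{l\in\mathcal L}I_l$. With probability at least $1/2$,
$$
|\mathcal L|\ge K^{1/2},\qquad|\mathcal L|^{-1}\sum_{l\in\mathcal L}I_l\le C\theta^q\log N.\tag{A.7}
$$

Condition on values of $(W_i,\sigma_i,\Omega_i)_{i\le N}$ satisfying (A.7). These variables are independent of $\omega$. Let $\omega^l$ be $\omega$ with its $l$th sign reversed. For $l\in\mathcal L$ the reversal does not affect the precise individuals, so ${\rm KL}(P_{\omega^l}\|P_\omega)\le CI_l$.

For small $\theta$, Fano's inequality shows that any estimator of the signs satisfies
$$
|\mathcal L|^{-1}\sum_{l\in\mathcal L}P_{\omega^l}(\hat\omega=\omega^l)\le\tfrac12
$$
for every $\omega$. Each $\omega^l$ is uniformly distributed. Averaging over $\omega$ gives a conditional error probability of at least $1/2$, and hence an unconditional one of at least $1/4$.

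Distinct $m_\omega$ are $2\gamma h^s$ apart in sup norm. The risk is therefore at least $\gamma h^s/4\ge c\epsilon$. ∎

**Lemma A.3.** *For $0<\alpha\le1/2$ there is a law of $\sigma>0$ with $\Lambda(1)\ge\alpha$ such that the density $p$ of $\sigma\xi$ on $\mathbb R^k$ satisfies*
$$
{\rm KL}(p(\cdot-u)\|p)\le C\Phi_T(\alpha)|u|^2,\qquad|u|\le1.
$$

**Proof.** The constant $\sigma^2=1/\alpha-1$ gives the bound $\alpha|u|^2$. This settles $T\ge4$, and also $T\le3$ when $\alpha$ is bounded away from zero. So let $\alpha$ be small.

Write $\mathcal I(p)=\int|\nabla p|^2/p$. If $|\nabla\log p|\le2$ and $|u|\le1$, then
$$
{\rm KL}(p(\cdot-u)\|p)\le\int\frac{(p(r-u)-p(r))^2}{p(r)}\,dr\le e^2|u|^2\mathcal I(p).
$$
It suffices to find a normal scale mixture with $|\nabla\log p|\le2$, $\Lambda(1)\ge\alpha$ and $\mathcal I(p)\le C\Phi_T(\alpha)$.

*Case $k=1$.* Let $p_b$ be the Cauchy density with scale $b\ge1$. It is a normal scale mixture, with $|(\log p_b)'|\le1$ and $p_b\ge p_1/b$. Let $c_2>0$ be the value of $\Lambda(1)$ for $p_1$. Take
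$$
p=\varpi p_1+(1-\varpi)p_b,\qquad\varpi=\alpha/c_2\le1/2,\qquad b=\varpi^{-2/3}.
$$
Then $\Lambda(1)\ge\alpha$ and
$$
\mathcal I(p)\le4\varpi^2\int\frac{(p_1')^2}{p_b}+2\mathcal I(p_b)\le(4\varpi^2b+2b^{-2})\,\mathcal I(p_1)\le C\alpha^{4/3}.
$$

*Case $k=2$.* For $b\ge e$, put
$$
F(r)=\int_1^{b^2}\frac{dx}{x+|r|^2}=\log\frac{b^2+|r|^2}{1+|r|^2},\qquad p=F^2\Big/\int F^2.
$$
The function $F$ is a positive mixture of the functions $e^{-y|r|^2}$, $y>0$, and so is $F^2$. Hence $p$ is a normal scale mixture. The integral formula also gives $|\nabla\log F|\le1$.

We have $F\le\log(1+b^2/|r|^2)$ everywhere and $F\ge\log2$ on $|r|\le b/2$. Thus $\int F^2\asymp b^2$. Furthermore,
$$
|\nabla F|\le2\min\{|r|/(1+|r|^2),\,b^2/|r|^3\},
$$
so $\mathcal I(p)=4\int|\nabla F|^2/\int F^2\le Cb^{-2}\log b$.

In dimension two, $\Lambda(1)=\int e^{-|r|^2/2}p(r)\,dr$. Since $F\ge\log b$ on the unit disc, $\Lambda(1)\ge c_3b^{-2}\log^2b$. Choose $b$ so that the right side equals $\alpha$. Then $\log b\ge c\log(e/\alpha)$, and $\mathcal I(p)\le C\alpha/\log(e/\alpha)$. ∎

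**Proof of Theorem 3.3.** The upper bound for $\hat m$ is Theorem 3.1 with $\tau=1$. The upper bound for the oracle follows from Theorem 3.2, since $\Lambda(\epsilon)\ge\epsilon^2\alpha$ for $\epsilon\le1$. Its lower bound follows from the same theorem with $\sigma^2=1/\alpha-1$.

For the remaining lower bounds, take the law of Lemma A.3. Let the $\mu_i$ be i.i.d. $N(0,\varrho^2)$ and independent of everything else. For each $m$, as $\varrho\to\infty$, the law of the data approaches in total variation the law in which the time averages $\bar Y_i$ are replaced by independent $N(0,\varrho^2)$ variables. Indeed, given $(W_i,v_i)$, the variable $\bar Y_i$ is normal with variance $\varrho^2$ and a mean that does not depend on $\varrho$.

For tests among finitely many functions we may therefore assume that only $(W_i,y_i)_{i\le N}$ is observed.

For (i), let $1/h=\lceil(N\Phi_T(\alpha)/\log N)^{1/(2s+q)}\rceil$. Take $m_l=\gamma h^s\chi_l$, $l\le h^{-q}$, with $\chi_l$ as in the preceding proof. For small $\gamma$ we have $m_l\in\Theta$ and $|Dm_l|\le1$. By Lemma A.3,
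$$
{\rm KL}(P_{m_l}\|P_0)\le CN\Phi_T(\alpha)E|Dm_l|^2\le C\gamma^2N\Phi_T(\alpha)h^{2s+q}\le C\gamma^2\log N.
$$
Also $\log h^{-q}\ge c\log N$, and the $m_l$ are $\gamma h^s$ apart. Fano's inequality, with $\gamma$ small, gives a risk of at least $ch^s$.

For (ii), compare $0$ and $\gamma\chi$. Their divergence is at most $C\gamma^2$, and Pinsker's inequality gives the claim. ∎

**Proof of Theorem 3.4.** Let $k\ge3$. Define
$$
\ell_i(f)=\frac{|e_i|}{|r_i(f)|},\qquad\mathfrak h_i(f)=1-E\sqrt{\ell_i(f)},\qquad\mathfrak H(f)=\sum_i\mathfrak h_i(f).
$$
After rescaling by $\sigma_i$, we have $\ell_i(f)=|\xi|/|\xi-u|$ with $u=D_i(f-m)/\sigma_i$.

By rotation invariance, the mean of $|x-u|^{-1}$ over the sphere $|x|=b$ equals the mean of $|x|^{-1}$ over a sphere of radius $|u|$ whose center has norm $b$. The function $|x|^{-1}$ is superharmonic on $\mathbb R^k$, so this mean is at most $1/b$. Therefore
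$$
E\ell_i(f)\le1,\qquad E\big(\sqrt{\ell_i(f)}-1\big)^2\le2\mathfrak h_i(f).\tag{A.8}
$$

We claim that $\mathfrak h_i(f)\asymp\min(1,|u|^2)$, with constants depending only on $k$. For the upper bound, $\mathfrak h_i\le1$ and
$$
\mathfrak h_i\le\frac14E\log\frac{|\xi-u|^2}{|\xi|^2}\le\frac14E\frac{|u|^2-2\xi^\top u}{|\xi|^2}=\frac{|u|^2}{4(k-2)}.
$$
For the lower bound, consider the event $\{1\le|\xi|\le2,\ \xi^\top u\le-|\xi||u|/2\}$. For $u\neq 0$ its probability is a positive constant, and on it $\ell_i^{-2}\ge1+|u|/2$. The second inequality in (A.8) now proves the claim. Thus $\mathfrak H(f)\asymp d_\sigma^2(f,m)$.

Fix $f,f'$ and put $b=\sqrt{\ell_i(f)}$ and $b'=\sqrt{\ell_i(f')}$. The $i$th summand of $\mathbf T(f,f')$ is
$$
t_i=\frac{b'-b}{b+b'}=\frac{b'-b}2+\frac{(b-1)^2-(b'-1)^2}{2(b+b')}.
$$
Treating $b\ge1/2$ and $b<1/2$ separately, and using $|t_i|\le1$ in the second case, we obtain
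$$
t_i\le\frac{b'-b}2+5(b-1)^2,\qquad t_i^2\le8\{(b-1)^2+(b'-1)^2\}.
$$
By (A.8),
$$
Et_i\le\tfrac{21}2\mathfrak h_i(f)-\tfrac12\mathfrak h_i(f'),\qquad Et_i^2\le16\{\mathfrak h_i(f)+\mathfrak h_i(f')\}.
$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, independence gives
$$
E\exp\{\mathbf T(f,f')/64\}\le\exp\{(11\mathfrak H(f)-\mathfrak H(f')/4)/64\}.
$$

Let $f_0$ attain the minimum in (3.3). By Markov's inequality and a union bound, with probability at least $1-e^{-x}$,
$$
\mathbf T(f_0,f')\le11\mathfrak H(f_0)-\mathfrak H(f')/4+\Delta(f')+64x\qquad\text{for all }f'\in\mathcal F.
$$
Put $G=11\mathfrak H(f_0)+\Delta(f_0)+64x$. On this event $\Upsilon(\tilde m)\le\Upsilon(f_0)\le G$. By antisymmetry of $\mathbf T$,
$$
\Upsilon(\tilde m)\ge-\mathbf T(f_0,\tilde m)-\Delta(f_0)+\Delta(\tilde m)\ge\mathfrak H(\tilde m)/4-G.
$$
Hence $\mathfrak H(\tilde m)\le8G$, which proves (3.3).

Now let $T\le3$. Choose a design and a function $f$ such that $D_if$ is the same unit vector for all $i$. Let $\mathcal F=\{0,f\}$, with equal weights. Draw the $\sigma_i$ independently from the law of Lemma A.3, and draw the $\mu_i$ as in the proof of Theorem 3.3.

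Take $N=\lfloor c/\Phi_T(\alpha)\rfloor$ with $c$ small. For large $\varrho$, every test of $0$ against $f$ then has error probabilities of sum at least $1/2$.

As $\alpha\to0$ we have $N\alpha\to\infty$. The variable $d_\sigma^2(0,f)$ has mean at least $N\alpha$ and variance at most its mean, so it tends to infinity in probability. If (3.3) held for all $(\mu_i,\sigma_i)$, then taking $x=2$ would give a test whose error probabilities sum to at most $2e^{-2}+o(1)<1/2$. This is a contradiction. ∎

## References

[1] Y. Baraud, L. Birgé, Rho-estimators revisited: general theory and applications, Ann. Statist. 46 (2018) 3767–3804.

[2] M.S. Bartlett, The information available in small samples, Proc. Cambridge Philos. Soc. 32 (1936) 560–566.

[3] R.J. Carroll, Adapting for heteroscedasticity in linear models, Ann. Statist. 10 (1982) 1224–1233.

[4] R.J. Carroll, D.B.H. Cline, An asymptotic theory for weighted least-squares with weights estimated by replication, Biometrika 75 (1988) 35–43.

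[5] F. Chierichetti, A. Dasgupta, R. Kumar, S. Lattanzi, Learning entangled single-sample Gaussians, in: Proc. ACM-SIAM Symposium on Discrete Algorithms, 2014.

[6] S. Compton, G. Valiant, Near-optimal mean estimation with unknown, heteroskedastic variances, in: Proc. ACM Symposium on Theory of Computing, 2024.

[7] I. Daubechies, R. DeVore, M. Fornasier, C.S. Güntürk, Iteratively reweighted least squares minimization for sparse recovery, Comm. Pure Appl. Math. 63 (2010) 1–38.

[8] I. Diakonikolas, D.M. Kane, S. Liu, T. Pittas, Entangled mean estimation in high dimensions, in: Proc. ACM Symposium on Theory of Computing, 2025.

[9] W.A. Fuller, J.N.K. Rao, Estimation for a linear regression model with unknown diagonal covariance matrix, Ann. Statist. 6 (1978) 1149–1158.

[10] D.J. Henderson, R.J. Carroll, Q. Li, Nonparametric estimation and testing of fixed effects panel data models, J. Econometrics 144 (2008) 257–275.

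[11] Y. Liang, H. Yuan, Learning entangled single-sample Gaussians in the subset-of-signals model, in: Proc. Conference on Learning Theory, 2020.

[12] J. Neyman, E.L. Scott, Consistent estimates based on partially consistent observations, Econometrica 16 (1948) 1–32.

[13] P.M. Robinson, Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form, Econometrica 55 (1987) 875–891.

[14] J.M. Rodriguez-Poo, A. Soberón, Nonparametric estimation of fixed effects panel data varying coefficient models, J. Multivariate Anal. 133 (2015) 95–122.

[15] J.M. Rodriguez-Poo, A. Soberón, Efficient nonparametric three-stage estimation of fixed effects varying coefficient panel data models, Statist. Sinica 31 (2021) 981–1003.

[16] Y. Sun, R.J. Carroll, D. Li, Semiparametric estimation of fixed-effects panel data varying coefficient models, Adv. Econom. 25 (2009) 101–130.

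[17] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[18] F. Yao, Q. Lu, et al., Efficient estimation in varying coefficient panel data model with different smoothing variables and fixed effects, in: Essays in Honor of Subal Kumbhakar, Emerald, 2024.

[19] J. You, X. Zhou, Y. Zhou, Statistical inference for panel data semiparametric partially linear regression models with heteroscedastic errors, J. Multivariate Anal. 101 (2010) 1079–1101.
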